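\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\Rq}{\mathcal R_{\rm quad}}
\newcommand{\ev}{{\rm ev}}
\newcommand{\oexp}{o_{\rm e}(1)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Span}{Span}

\begin{document}
\title[Exponentially slow specialization of SGD]{Exponentially slow specialization of stochastic gradient descent at extensive width}
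\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study online stochastic gradient descent (SGD) for a two-layer network whose width is proportional to the input dimension $d$. The labels come from a teacher network of the same kind with orthonormal neurons. For smooth ReLU-type activations and step size of order $1/d$, we prove that no student neuron correlates with any teacher neuron for $e^{cd}$ steps, as long as the weights stay bounded and the noise stays non-degenerate. During this time the network predicts no better than a quadratic polynomial. The result is unconditional in two cases: for SGD with any positive amount of added noise and confinement, and for plain SGD with step size a small multiple of $1/d$ in the realizable model of width $d$. In the latter model the teacher is also stable for $e^{cd}$ steps. The Hessian and gradient matrices have the same number of outliers in the good state and in the poor one, and SGD aligns with their eigenspaces in both.
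\end{abstract}
\maketitle

\section{Introduction}

A popular account of why stochastic gradient descent (SGD) succeeds is that training is effectively low-dimensional. The Hessian of the loss has a few outlier eigenvalues \cite{Sagun}, and the dynamics is seen to align with their eigenvectors \cite{GRD}. Ben Arous, Gheissari, Huang and Jagannath \cite{BGHJ} proved such an alignment for networks of bounded width, and later computed the limiting spectra exactly \cite{BGHJ2}. In their XOR example the outliers also detect failure. The outlier space loses rank when SGD finds a poor classifier, and they propose this as the basis of a stopping rule. Montanari and Wang \cite{MW} relate the onset of feature learning at bounded width to Hessian outliers as well.

The analysis of online SGD at bounded width rests on closed equations for finitely many summary statistics \cite{SaadSolla,Goldt,BGJ22}. In teacher-student models these equations describe a plateau, on which the student neurons do not distinguish between the teacher neurons. The plateau ends with \emph{specialization}, when they begin to do so.

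Networks used in practice have \emph{extensive} width, that is, width comparable to the input dimension $d$. Much less is known there. Ren et al.\ \cite{Ren} treat widths that are a small power of $d$. Quadratic activations are studied in \cite{BEVW,MBB}, and losses built from quadratic forms in \cite{XSZK}. In these quadratic models the individual neurons are not identifiable. Zhou, Barbier and Goldt \cite{ZBG} study extensive-width networks with a step size so small that the noise of SGD vanishes in the limit.

A basic question is whether an extensive-width network leaves the plateau at all. Barbier, Camilli, Nguyen, Pastore and Skerk \cite{BCNPS} used the replica method to identify two phases of Bayesian learning in this regime (see \cite{Aubin} for narrow networks). In one phase the teacher neurons are recovered. In the other, only the linear and quadratic parts of the target are learned. On the basis of experiments, they predicted that for many targets training needs time $\exp(cd)$ to specialize.

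The usual methods do not reach this time scale. Orthonormal teachers can be learned in polynomial time by tensor methods \cite{Zhong} (see also \cite{LMZ}), so no hardness result for a broad class of algorithms applies. Scaling limits cover only polynomially many steps. The known trapping results for tensor PCA and single-index models \cite{BGJ20,BGJ21} follow one overlap whose drift is explicit. Here there are order $d^2$ strongly interacting overlaps, and the chain is not reversible.

\subsection{Our contributions}
We prove the exponential slowdown for online training with orthonormal teachers. We know of no earlier proof that the plateau lasts more than polynomially many steps.
\begin{enumerate}
\item For all width ratios and all stable step sizes of order $1/d$, specialization takes at least $e^{cd}$ steps, unless the weights first blow up or the noise first degenerates (Theorem~\ref{thm:main}). Neither of these happens if any positive amount of Gaussian noise and of a confining penalty is added (Theorem~\ref{thm:noisy}).
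\item In the standard realizable model of width $d$, the noise of plain SGD suffices. The dynamics has two states that each last $e^{cd}$ steps. One is nearly optimal, and the other is no better than a quadratic polynomial (Theorem~\ref{thm:plain}).
\item The alignment phenomena of \cite{GRD,BGHJ} hold in both states, with the same number of outliers (Theorem~\ref{thm:spec}). So at extensive width, neither alignment nor the rank of the outlier space certifies that training has succeeded.
\end{enumerate}

\section{Main results}

\subsection{Data model and algorithm}
The student has $K$ neurons and the teacher has $k\le d$, where $K/d$ and $k/d$ tend to positive constants as $d\to\infty$. The activation is
\[
\sigma(z)=\lambda z+g(z),
\]
where $g$ is even, smooth and non-constant, and each derivative of $g$ of order at least one is bounded. Examples are softplus, GELU and SiLU, which have $\lambda=1/2$, and $\log\cosh$, which has $\lambda=0$. Write $\phi=g'$ and $\chi(q)=\E\phi'(\sqrt qG)$ for $G\sim N(0,1)$.

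The student's weights form a matrix $W\in\R^{K\times d}$ with rows $w_i$. The teacher's form a matrix $U\in\R^{k\times d}$ with orthonormal rows $u_j$. For $x\sim N(0,I_d)$ the outputs are
\[
f_W(x)=\sum_{i\le K}b_i\big(\sigma(w_i\cdot x)-\E\sigma(w_i\cdot x)\big),\qquad
f_*(x)=\sum_{j\le k}b^*_j\big(\sigma(u_j\cdot x)-\E\sigma(u_j\cdot x)\big).
\]
The second layers $b_i=\pm K^{-1/2}$ and $b_j^*=\pm k^{-1/2}$ are fixed. Each sign that occurs in $b^*$ occurs for at least a fixed positive fraction of the indices. The subtracted means play the role of an output bias that is kept at its optimal value. Derivatives in $W$ are taken with this bias frozen.

The label is $f_*(x)+\sqrt\Delta\,\xi$, where $\Delta\ge0$ and $\xi\sim N(0,1)$ is independent of $x$. The residual is $r=f_W(x)-f_*(x)-\sqrt\Delta\,\xi$ and the loss is $L=r^2/2$. Thus $\nabla L=rJ$, where
\[
J=\lambda\,bx^T+K^{-1/2}X_W,\qquad X_W=A\phi(Wx)x^T,\qquad A=\sqrt K\diag(b).
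\]
With a fresh sample at each step, the algorithm is
\begin{equation}\label{eq:sgd}
W_{\ell+1}=W_\ell-\delta\,r_\ell J_\ell-h\,\Psi(W_\ell)+\sqrt{\tau h/d}\;Z_\ell,\qquad \delta=\frac\eta d,\quad h=\frac\delta K .
\end{equation}
Here $\Psi(W)=\beta W+\beta'W(W^TW)^2$ is the gradient of a penalty, and the $Z_\ell$ are independent standard Gaussian matrices. The constants satisfy $\beta,\beta',\tau\ge0$, $\eta>0$ and $\eta\lambda^2<2$. The last condition is the stability threshold for the linear part of the model. \emph{Plain SGD} is the case $\beta=\beta'=\tau=0$.

Let $\theta_*=\lambda U^Tb^*$ be the linear part of the teacher. An initialization $W_0$, independent of the data, is \emph{admissible} if $\|W_0\|\le C$ with probability at least $1-e^{-cd}$, and $W_0O$ has the law of $W_0$ for every orthogonal $O$ that fixes $\theta_*$. Independent $N(0,1/d)$ entries are an example.

We measure performance and specialization by
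\[
\cR(W)=\E(f_W-f_*)^2,\qquad \mu(W)=\max_{j\le k}\|Wu_j\|_6\ \ge\ \max_{i,j}|w_i\cdot u_j| .
\]
The best quadratic polynomial has risk $\Rq=\Var g(G)-\chi(1)^2/2$. This is a positive constant, because $g$ is not a quadratic polynomial.

\subsection{The exponential barrier}
Let $\cK_W$ be the covariance of $X_W$, that is, the operator on $\R^{K\times d}$ with $\langle B,\cK_WB\rangle=\Var\langle B,X_W\rangle$.

\begin{defn}
A matrix $W$ is \emph{$R$-regular} if $\|W\|\le R$ and $\eta\Delta\cK_W+\tau I\succeq R^{-1}I$. We write $\ell_R$ for the first time at which $W_\ell$ is not $R$-regular.
\end{defn}

If $\tau>0$, the second condition is automatic for large $R$. If $\Delta>0$, it holds when no student neuron is close to zero and no two student neurons have a large overlap (Lemma~\ref{lem:nondeg}).

\begin{thm}\label{thm:main}
Run \eqref{eq:sgd} from an admissible initialization. For every $R,\eps>0$ there is $c>0$ such that, for large $d$, with probability at least $1-e^{-cd}$,
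\begin{equation}\label{eq:trap}
\mu(W_\ell)\le\eps\qquad\text{and}\qquad \cR(W_\ell)\ge\Rq-\eps
\end{equation}
for all $\ell<\min(\ell_R,e^{cd})$.
\end{thm}

The next two theorems remove the stopping time. The first allows any constant amount of overparametrization.

\begin{thm}\label{thm:noisy}
Suppose in addition that $\tau>0$ and $\beta'>0$. For every $\eps>0$ there is $c>0$ such that, for large $d$, with probability at least $1-e^{-cd}$, \eqref{eq:trap} holds for all $\ell\le e^{cd}$.
\end{thm}

\subsection{Plain SGD in the realizable model}
Now let $K=k=d$ and $b_i=b_i^*=d^{-1/2}$. This is the committee machine of \cite{SaadSolla} at width $d$, and a smooth version of the model of \cite{SafranShamir}. Set
\[
\cV(q)=\Var\big(g(\sqrt qG)-\tfrac12\chi(1)G^2\big).
\]
We need one condition on $g$. Lemma~\ref{lem:softplus} verifies it for softplus, and hence for $\log\cosh(z/2)$.
\begin{itemize}
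\item[(H)] The solution of $\dot q=-2q\cV'(q)$ with $q(0)=1$ converges to some $q_0\in(0,\infty)$ with $\cV''(q_0)>0$, and $\chi(q_0)\chi(1)\neq0$.
\end{itemize}

\begin{thm}\label{thm:plain}
Consider plain SGD in this model with $\Delta>0$, and assume {\rm(H)}. There are $\eta_0,C>0$ with the following property. For every $\eta\le\eta_0$ and $\eps>0$ there is $c>0$ such that, for large $d$, each statement below holds with probability at least $1-e^{-cd}$.
\begin{enumerate}
\item If $W_0$ is uniform among the orthogonal matrices with $\lambda W_0^Tb=\theta_*$, then \eqref{eq:trap} holds for all $\ell\le e^{cd}$.
\item If $W_0=U$, then $\|W_\ell-U\|\le C\sqrt\eta$ and $\cR(W_\ell)\le C\eta$ for all $\ell\le e^{cd}$.
\end{enumerate}
\end{thm}

For $\lambda=0$, the initialization in (1) is the usual random orthogonal one. For $\lambda\ne0$, the student is in addition given the linear part of the target. By (2), the noise is too weak to destroy the good solution, but by (1) the algorithm does not find that solution.

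\subsection{The spectra in the two states}
Take $\widetilde M$ independent test samples, with $\widetilde M$ proportional to the number $d^2$ of parameters. Let $\widehat H(W)$ and $\widehat G(W)$ be the averages of $\nabla^2L$ and $\nabla L^{\otimes2}$ over these samples. Following \cite{BGHJ}, we write $E_N(M)$ for the span of the top $N$ eigenvectors of $M$. We say that a vector \emph{lives in} a subspace up to error $\eps$ if projecting on the subspace keeps a fraction at least $1-\eps$ of its norm.

\begin{thm}\label{thm:spec}
In the setting of Theorem~\ref{thm:plain}, let $N=d+1$ if $\lambda\neq0$ and $N=1$ if $\lambda=0$. There are $T_1,c_0>0$, depending on $\eta$, such that for every $\eps\in(0,c_0)$ there is $c>0$ with the following property. For large $d$, with probability at least $1-e^{-cd}$, in both runs, for all $\ell\in[T_1d^2,e^{cd}]$ and $M\in\{\widehat H(W_\ell),\widehat G(W_\ell)\}$:
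\begin{enumerate}
\item $M$ has exactly $N$ eigenvalues above $c_0$, and the others lie in $[-\eps,\eps]$;
\item $W_\ell$ lives in $E_N(M)$ up to error $C\eta$;
\item if $\lambda\ne0$, the population gradient $\E\nabla L(W_\ell)$ lives in $E_N(M)$ up to error $\eps$.
\end{enumerate}
\end{thm}

Arjevani and Field \cite{AF} found order $d$ outliers at certain critical points of the ReLU version of this model. Song, Ahn and Yun \cite{SAY} observed experimentally that alignment need not reflect progress.

\begin{rem}
The prediction of \cite{BCNPS} concerns a fixed data set and teachers with independent entries. We do not prove it in that form. Our argument uses fresh samples and orthonormal teacher neurons. It also uses the absence of a cubic Hermite term, which excludes $\tanh$. For plain SGD outside Theorem~\ref{thm:plain}, we do not show that regularity persists.
\end{rem}

\subsection{Outline and ideas of proof}
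The linear and quadratic parts of the teacher are invariant under a large group of rotations. While $\mu(W)\le\eps$, the force that breaks this symmetry in the direction $u_1$ has size $\eps^3$.

We pick a random direction $v$ and bias the noise so that the whole trajectory turns slowly, over a time $T$, until $v$ has taken the place of $u_1$. Turning costs relative entropy of order $d/T$. Correcting the symmetry-breaking force costs order $dT\eps^6$. At $T=\eps^{-3}$ the total is of order $d\eps^3$. An unbiased trajectory is independent of $v$, so it has overlap $\eps$ with $v$ only with probability $e^{-cd\eps^2}$. Since $\eps^3\ll\eps^2$, an overlap $\eps$ with $u_1$ is exponentially unlikely too. The bound is uniform over the starting point of the time window, so it can be repeated exponentially many times.

Slow rotations are familiar from entropy proofs of the Mermin--Wagner theorem \cite{Pfister}, and coupling by change of measure from \cite{ATW}. Equivariance was used in lower bounds for noisy gradient methods in \cite{ABA}.

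Sections~\ref{sec:pop} and~\ref{sec:sgd} give operator norm estimates for the drift and the noise. Section~\ref{sec:rot} carries out the rotation. Section~\ref{sec:reg} proves regularity, Section~\ref{sec:hess} treats the spectra, and Section~\ref{sec:proofs} concludes.

\subsection{Global notation}
We write $|\cdot|$ and $\|\cdot\|_6$ for the $\ell^2$ and $\ell^6$ norms of a vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. For a square matrix $F$, $\diag F$ is its diagonal part. Unless we say otherwise, constants may depend on the model and on $R$, but not on $d$ or $\eps$.

An event is \emph{exponentially likely} if it fails with probability at most $e^{-cd}$ for some $c>0$ and all large $d$. This rate $c$ may depend on every fixed parameter, including $\eps$. A random variable is $\oexp$ if, for each $s>0$, it is exponentially likely to lie in $[-s,s]$. Such bounds are always uniform over time indices and starting points, so they pass to maxima over polynomially many times. A \emph{window of length $T$} consists of $\lceil T/h\rceil=O(d^2)$ steps. Estimates up to a stopping time are obtained by stopping the increments. Finally, $P=I-bb^T$ if $\lambda\neq0$, and $P=I$ if $\lambda=0$.

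\section{Analysis of the population loss}\label{sec:pop}

Split the output into its linear and even parts, $f_W(x)=\lambda\,b\cdot Wx+f_W^\ev(x)$, and do the same for the teacher. Then
\[
r=e\cdot x+r^\ev(x)-\sqrt\Delta\,\xi,\qquad e=\lambda W^Tb-\theta_*,\qquad r^\ev=f_W^\ev-f_*^\ev .
\]
The function $f_W^\ev$ is $\|\phi\|_\infty\|W\|$-Lipschitz, and its Hessian has norm at most $C\|W\|^2d^{-1/2}$.

\begin{lem}\label{lem:gauss}
Let $\|W\|,\|W'\|\le R$, $|u|=1$ and $p\ge2$. Then $\|u\cdot\phi(Wx)\|_{L^p}\le C_0R\sqrt p$ with $C_0$ independent of $R$, and
\begin{gather*}
\|u\cdot(\phi(Wx)-\phi(W'x))\|_{L^p}\le C_p\|W-W'\|,\qquad
\|f_W^\ev-f_{W'}^\ev\|_{L^p}\le C_p\,d^{-1/2}\|W-W'\|_F,\\
\|\langle B,X_W-\E X_W\rangle\|_{L^p}\le Cp\|B\|_F .
\end{gather*}
\end{lem}

\begin{proof}
All four variables are centered, the first two because $\phi$ is odd. We apply the Gaussian Poincar\'e inequality $\|F-\E F\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$. The first gradient is $W^T(u\circ\phi'(Wx))$, which gives the first bound. Applying that bound to each column of a matrix $B$ gives $\|B^TA\phi(Wx)\|_{L^p}\le C\sqrt p\|B\|_F$. The same estimate holds for $Bx$. The other three gradients are
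\begin{gather*}
(W-W')^T(u\circ\phi'(Wx))+W'^T\big(u\circ(\phi'(Wx)-\phi'(W'x))\big),\\
K^{-1/2}\big[(W-W')^TA\phi(Wx)+W'^TA(\phi(Wx)-\phi(W'x))\big],\\
B^TA\phi(Wx)+W^T(\phi'(Wx)\circ ABx).
\end{gather*}
The claims follow from these estimates and the Lipschitz continuity of $\phi$ and $\phi'$.
\end{proof}

For $w,y\in\R^d$, an expectation $\E[F_1(w\cdot x)F_2(y\cdot x)]$ depends only on $q=|w|^2$, $q'=|y|^2$ and $t=w\cdot y$. By Gaussian integration by parts, its derivative in $t$ is $\E[F_1'F_2']$ and its derivative in $q$ is $\frac12\E[F_1''F_2]$. Taylor's formula at $t=0$ and parity give
\begin{equation}\label{eq:price}
\begin{aligned}
\E[\phi(w\cdot x)\phi(y\cdot x)]&=\chi(q)\chi(q')\,t+t^3\omega_1,\\
\Cov(\phi'(w\cdot x),g(y\cdot x))&=\chi'(q)\chi(q')\,t^2+t^4\omega_2,\\
\Cov(g(w\cdot x),g(y\cdot x))&=\tfrac12\chi(q)\chi(q')\,t^2+t^4\omega_3 .
\end{aligned}
\end{equation}
The $\omega_i$ are bounded functions of $(q,q',t)$ with bounded derivatives. The term $t^4\omega_3$ is the inner product of the components of Hermite degree at least four.

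The drift of the nonlinear part is $\cD_U(W)=\sqrt K\,\E[rX_W]=\sqrt K\,\E[r^\ev X_W]$, where we used that $X_W$ is even in $x$. Integration by parts gives
\begin{equation}\label{eq:drift}
\begin{gathered}
\cD_U(W)=\sqrt K\,A\Big(\sum_jb_j\Theta(w_j)-\sum_jb_j^*\Theta(u_j)\Big),\\
\Theta(y)=\E[\phi(Wx)\phi(y\cdot x)]\,y^T+\diag\big(\Cov(\phi'(Wx),g(y\cdot x))\big)W .
\end{gathered}
\end{equation}

\begin{lem}\label{lem:drift}
Let $\|W\|,\|W'\|\le R$ with $R\ge1$. Then $\|\cD_U(W)\|\le C_0R^3$ with $C_0$ independent of $R$, and $\|\cD_U(W)-\cD_U(W')\|\le C\|W-W'\|$.
\end{lem}

\begin{proof}
The first term of $\Theta$ contributes the matrices $\E[\phi(Wx)\phi(Wx)^T]$ and $\E[\phi(Wx)\phi(Ux)^T]$, multiplied by bounded diagonal matrices and by $W$ or $U$. For these, both claims follow from Lemma~\ref{lem:gauss} and Cauchy--Schwarz.

The second term contributes $\diag(\Lambda)W$, where $\Lambda_i$ is a sum, with bounded coefficients, of the covariances $\Cov(\phi'(w_i\cdot x),g(y\cdot x))$ over the rows $y$ of $W$ and $U$. Both functions are even. So each covariance is at most the squared correlation of $w_i\cdot x$ and $y\cdot x$, times the two standard deviations. These standard deviations are at most $C_0$ and $C_0|y|^2$. Hence $|\Lambda_i|\le C_0\sum_y(w_i\cdot y)^2/|w_i|^2\le C_0R^2$.

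By \eqref{eq:price}, each covariance is also $(w_i\cdot y)^2$ times a bounded Lipschitz function of $(w_i,y)$. The vector $(w_i\cdot y)_y=(Ww_i,Uw_i)$ is bounded in $\ell^2$, and it changes by $O(\|W-W'\|)$ in $\ell^2$ when $W$ is replaced by $W'$. So $\Lambda_i$ changes by $O(\|W-W'\|)$.
\end{proof}

\begin{lem}\label{lem:risk}
If $\|W\|\le R$, then $\cR(W)\ge\Rq-C\mu(W)^2$.
\end{lem}

\begin{proof}
Project $f_W$ and $f_*$ on Hermite degrees at least four. The projection of $f_*$ has squared norm $\Rq$. By \eqref{eq:price}, the inner product of the two projections is at most $Cd^{-1}\sum_{i,j}(w_i\cdot u_j)^4\le C\mu(W)^2$.
\end{proof}

\begin{lem}\label{lem:nondeg}
For every $R$ there is $c_R>0$ such that $\cK_W\succeq c_RI$ whenever $\|W\|\le R$, $\min_i|w_i|\ge1/R$ and $\max_{i\ne j}|w_i\cdot w_j|\le c_R$.
\end{lem}

\begin{proof}
Let $y_i$ be the rows of $AB$, so that $\langle B,X_W\rangle=\sum_i\phi(w_i\cdot x)\,y_i\cdot x$. Let $F_i$ be the projection of the $i$th summand on Hermite degrees at least four. Then $\Var\langle B,X_W\rangle\ge\sum_{i,j}\E F_iF_j$.

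Split $y_i$ into its parts orthogonal and parallel to $w_i$. With subscripts denoting Hermite projections,
\[
\E F_i^2=|y_i^\perp|^2\,\|\phi(|w_i|G)_{\ge3}\|_{L^2}^2+|y_i^\parallel|^2\,\|(G\phi(|w_i|G))_{\ge4}\|_{L^2}^2 .
\]
Both norms are positive, since $\phi$ is bounded, odd and non-zero. They are continuous in $|w_i|$, so $\E F_i^2\ge c|y_i|^2$.

For $i\neq j$, $\E F_iF_j$ is the mixed derivative of $t^4\omega_3$ at $(w_i,w_j)$ in the directions $(y_i,y_j)$. With $t=w_i\cdot w_j$, it is bounded by $Ct^2|y_i\cdot w_j||w_i\cdot y_j|+C|t|^3|y_i||y_j|$. Let $s=\max_{i\ne j}|w_i\cdot w_j|$. The sum of these bounds over $i\ne j$ is at most $Cs^2\|BW^T\|_F^2+CsR^4\|B\|_F^2$. This is below $\frac c2\|B\|_F^2$ when $s$ is small.
\end{proof}

\section{Analysis of the SGD trajectories}\label{sec:sgd}

The matrix $PW_\ell$ moves on a scale of $d^2$ steps, and the vector $e_\ell$ on a scale of $d$ steps. We treat them separately. Let $\E_\ell$ be the expectation given the past before step $\ell$. A variable $X$ generated at step $\ell$ is \emph{sub-Gaussian} if $\E_\ell e^{X^2/C}\le2$. A vector is sub-Gaussian if its inner products with unit vectors are. While $\|W_\ell\|$ is bounded, $r_\ell$, $\phi(W_\ell x_\ell)$ and $x_\ell$ are sub-Gaussian.

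\subsection{The slow variable}

\begin{lem}\label{lem:mart}
Let $\Xi_j$, $j<n=O(d^2)$, be adapted matrices with $O(d)$ rows and columns. Suppose each is a sum of at most two terms $\rho\,yz^T$ with $\rho,y,z$ sub-Gaussian. Put $a_j=\sup_{|u|=|u'|=1}\E_j(u^T\Xi_ju')^2$. Then, simultaneously for all $\ell\le n$,
\[
\Big\|d^{-3/2}\sum_{j<\ell}(\Xi_j-\E_j\Xi_j)\Big\|\le C_0\Big(d^{-2}\sum_{j<\ell}a_j\Big)^{1/2}+\oexp,
\]
where $C_0$ depends only on the ratios of the matrix dimensions to $d$.
\end{lem}

\begin{proof}
Let $N_\ell$ be the normalized sum on the left and $V_\ell=d^{-2}\sum_{j<\ell}a_j$. Fix a large constant $S$. Replace each $\rho$ by $\rho\mathbf 1\{|\rho|\le\sqrt d/(CS)\}$. It is exponentially likely that this changes no $\Xi_j$, and it changes the conditional moments by exponentially small amounts.

Let $0<s\le S$ and $X=u^T\Xi_ju'$. Then $|sd^{-1/2}X|$ is at most a sum of two terms $|u\cdot y||u'\cdot z|/C$. For $C$ large, this has a bounded exponential moment of order two. Taylor's formula gives
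\[
\E_j\exp\big(sd^{-1/2}(X-\E_jX)\big)\le\exp\big(s^2a_j/(2d)+C_Sd^{-3/2}\big).
\]
So $\exp(sd\,u^TN_\ell u'-s^2dV_\ell/2-C_S\ell d^{-3/2})$ is a supermartingale. Apply the maximal inequality, and take a union bound over the $e^{O(d)}$ pairs $(u,u')$ from $\frac14$-nets. With probability at least $1-e^{-d}$, we get $\|N_\ell\|\le sV_\ell+C_0/s+o(1)$ for all $\ell$. We use this for every power of two $s\in[1/S,S]$. Since $V_\ell$ is bounded, the best choice gives $\|N_\ell\|\le C_0\sqrt{V_\ell}+C_0/S$. As $S$ is arbitrary, the lemma follows.
\end{proof}

Since $PJ=K^{-1/2}PX_W$, equation \eqref{eq:sgd} gives
\begin{equation}\label{eq:slow}
PW_\ell=PW_0-h\sum_{j<\ell}P\big(\cD_U(W_j)+\Psi(W_j)\big)+N_\ell
\end{equation}
for a martingale $N_\ell$. Apply Lemma~\ref{lem:mart} to $\Xi_j=r_jPX_{W_j}$. While $\|W_j\|\le R$, with $R\ge1$, we have $a_j\le C_0R^4$. Together with the usual bound on the norm of a Gaussian matrix, this shows that on a window of length $T$,
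\begin{equation}\label{eq:noise}
\max_\ell\|N_\ell\|\le C_0\sqrt{T(\eta R^4+\tau)}+\oexp,
\end{equation}
with $C_0$ independent of $R$, $T$ and $\eta$.

\subsection{The fast variable}
If $\lambda=0$ then $e_\ell=0$. Suppose that $\lambda\ne0$, and put $\gamma=\eta\lambda^2\in(0,2)$. Multiplying \eqref{eq:sgd} by $b^T$ gives
\begin{equation}\label{eq:fast}
e_{\ell+1}=e_\ell-\frac\gamma d\,(e_\ell\cdot x_\ell+\nu_\ell)\,x_\ell+\pi_\ell ,
\end{equation}
where
\[
\nu_\ell=r_\ell^\ev-\sqrt\Delta\,\xi_\ell+\frac{r_\ell}{\lambda K}\sum_i\phi(w_{\ell,i}\cdot x_\ell),\qquad
\pi_\ell=\lambda\big(\sqrt{\tau h/d}\,Z_\ell-h\Psi(W_\ell)\big)^Tb .
\]
The last term of $\nu_\ell$ is sub-Gaussian because $\phi$ is bounded. By Lemma~\ref{lem:gauss}, its $L^2$ norm is $O(d^{-1/2})$. The other two terms are uncorrelated with $x_\ell$. So the next lemma applies while $\|W_\ell\|$ is bounded.

\begin{lem}\label{lem:fast}
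Let an adapted sequence satisfy \eqref{eq:fast} with $|e_\ell|\le C$. Suppose that $\nu_\ell$ is sub-Gaussian with $|\E_\ell[\nu_\ell x_\ell]|\le Cd^{-1/2}$, that $|\pi_\ell|\le C/d$ is exponentially likely, and that $d\,e_\ell\cdot\pi_\ell=\oexp$. Put $\vartheta=1-\gamma(2-\gamma)/d$. Then, for $\ell=O(d^2)$,
\[
|e_\ell|^2=\vartheta^\ell|e_0|^2+\frac{\gamma^2}d\sum_{j<\ell}\vartheta^{\ell-1-j}\,\E_j\nu_j^2+\oexp .
\]
The weights in the sum add up to $(1-\vartheta^\ell)\gamma/(2-\gamma)$.
\end{lem}

\begin{proof}
Put $\rho_\ell=e_\ell\cdot x_\ell+\nu_\ell$. Since $|\rho_\ell||x_\ell|/d=\oexp$, the terms involving $\pi_\ell$ are negligible, and
\[
d\,(|e_{\ell+1}|^2-|e_\ell|^2)=-2\gamma\rho_\ell\,e_\ell\cdot x_\ell+\gamma^2\rho_\ell^2\min(|x_\ell|^2/d,2)+\oexp .
\]
The main term is conditionally sub-exponential. Its conditional mean is $-\gamma(2-\gamma)|e_\ell|^2+\gamma^2\E_\ell\nu_\ell^2+O(d^{-1/2})$. Now solve the resulting linear recursion. The martingale increments enter with weights $\vartheta^{\ell-1-j}/d$. These weights are at most $1/d$, and their squares sum to $O(1/d)$. By Bernstein's inequality the weighted sum is $\oexp$.
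\end{proof}

\section{Rotating a trajectory}\label{sec:rot}

This section proves the main estimate of the paper.

\begin{prop}\label{prop:window}
Fix $R$, let $\eps>0$ be small enough, and put $T=\eps^{-3}$ and $n_\eps=\lceil T/h\rceil$. Suppose that either
\begin{enumerate}
\item[(i)] $W_0$ is deterministic and $n=n_\eps$, or
\item[(ii)] $W_0$ is admissible and $0\le n\le n_\eps$.
\end{enumerate}
Then, uniformly over these choices, the following event has probability at most $e^{-c(\eps)d}$ for large $d$:
\[
W_\ell\text{ is $R$-regular for all }\ell\le n,\qquad \mu(W_\ell)\le\eps\text{ for all }\ell<n,\qquad \mu(W_n)>\eps .
\]
\end{prop}

By a union bound over the teacher neurons, we may replace the last condition by $\|W_nu_1\|_6>\eps$. Call the resulting event $\mathcal E$.

\subsection{The symmetry-breaking force}
Let $I_1=\{j:b_j^*=b_1^*\}$. Let $\mathcal H$ be the space of vectors in $\Span(u_j:j\in I_1)$ that are orthogonal to $\sum_{j\in I_1}u_j$. Its dimension is at least $cd$. Let $\tilde u$ be the normalized projection of $u_1$ on $\mathcal H$, so that $|\tilde u-u_1|=O(d^{-1/2})$.

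Let $v$ be uniform on the unit sphere of $\mathcal H\cap\tilde u^\perp$, independent of the trajectory. Let $O(\alpha)$ be the rotation by the angle $\alpha$ in the plane $\Span(\tilde u,v)$, oriented so that $O(\pi/2)v=\tilde u$. The rotated teacher $UO(\alpha)^T$ has rows $O(\alpha)u_j$. It has the same vector $\theta_*$ and the same matrix $\sum_jb_j^*u_ju_j^T$ as the original teacher.

If $\|W\|\le R+1$, the map $v\mapsto\|Wv\|_6$ is $(R+1)$-Lipschitz with mean $O(d^{-1/3})$. Concentration on the sphere gives, for large $d$,
\begin{equation}\label{eq:sphere}
\bP(\|Wv\|_6\ge\eps/2)\le e^{-c_1\eps^2d},
\end{equation}
where $c_1>0$ does not depend on $\eps$.

\begin{lem}\label{lem:force}
Let $\|W\|\le R$ and $\mu(W)\le\eps\le1$. It is exponentially likely, over the choice of $v$, that
\begin{equation}\label{eq:force}
\sup_\alpha\|\cD_{UO(\alpha)^T}(W)-\cD_U(W)\|_F\le C_1\eps^3 .
\end{equation}
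\end{lem}

\begin{proof}
Write $O=O(\alpha)$, and insert \eqref{eq:price} into the teacher's sum in \eqref{eq:drift}. The leading terms depend on the teacher only through $\sum_jb_j^*u_ju_j^T$, so they cancel. For $y\in\R^K$ put $p(y)_i=y_i^3\omega_1(|w_i|^2,1,y_i)$ and $\tilde p(y)_i=y_i^4\omega_2(|w_i|^2,1,y_i)$. The derivatives of these in $y_i$ are $O(y_i^2)$ and $O(|y_i|^3)$. With $M=\sum_{j\in I_1}p(Wu_j)u_j^T$, it remains to bound
\begin{gather*}
\mathrm{(a)}=\Big\|\sum_{j\in I_1}\big(p(WOu_j)-p(Wu_j)\big)(Ou_j)^T\Big\|_F,\qquad \mathrm{(b)}=\|M(O^T-I)\|_F,\\
\mathrm{(c)}=\Big|\sum_{j\in I_1}\big(\tilde p(WOu_j)-\tilde p(Wu_j)\big)\Big| .
\end{gather*}
We have $|Mu_j|\le C\eps^3$ for each $j$, and so $\E|Mv|^2\le C\eps^6$. Also $\|M\|\le C$, because the matrix with entries $|w_i\cdot u_j|^3$ has bounded row and column sums. By concentration on the sphere, it is exponentially likely that
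\[
\|Wv\|_6\le\eps,\qquad |Mv|\le C\eps^3,\qquad \max_j|u_j\cdot v|\le\eps^3 .
\]
Assume these bounds. Then $\|Wz\|_6\le3\eps|z|$ for all $z\in\Span(\tilde u,v)$. The vectors $Ou_j-u_j$ lie in this plane. Their lengths $t_j$ satisfy $\sum_jt_j^2\le8$, and $t_j\le3\eps^3$ for $j\neq1$.

H\"older's inequality gives $|p(y')-p(y)|\le C(\|y\|_6+\|y'\|_6)^2\|y'-y\|_6$. Since the $Ou_j$ are orthonormal, $\mathrm{(a)}^2\le C\eps^6\sum_jt_j^2\le C\eps^6$. Next, $\mathrm{(b)}\le2|M\tilde u|+2|Mv|\le C\eps^3$.

In (c), the term $j=1$ has norm at most $C\eps^4$. Let $z_i$ be the length of the projection of $w_i$ on the plane, so that $\sum_iz_i^2\le2R^2$. The $i$th entry of the sum of the remaining terms is at most
\[
Cz_i\sum_{j\neq1}t_j\big(|w_i\cdot u_j|^3+|w_i\cdot Ou_j|^3\big)\le C\eps^3z_i .
\]
Hence $\mathrm{(c)}\le C\eps^3$.
\end{proof}

\subsection{The coupling}
In case (i) let $O_\ell=O(\pi\ell/2n)$. In case (ii) let $O_\ell=O(\pi/2)$ for all $\ell$. In both cases $O_nv=\tilde u$, and $O_\ell O_{\ell+1}^T=I+h\Omega$ with $\|\Omega\|_F\le3/T$. Put $U_\ell=UO_\ell^T$. From now on the past includes $W_0$ and $v$.

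Let $\zeta$ be the first $\ell$ at which $W_\ell$ is not $R$-regular, or has $\mu(W_\ell)>\eps$, or violates \eqref{eq:force}. Set $\zeta=n$ if there is no such $\ell<n$. The vector $v$ is independent of the trajectory. So by Lemma~\ref{lem:force}, $\zeta=n$ on $\mathcal E$, except with exponentially small probability.

For $\ell<\zeta$ define
\[
V_\ell=\cD_{U_\ell}(W_\ell)-\cD_U(W_\ell)-W_\ell\Omega,\qquad B_\ell=(\eta\Delta\cK_{W_\ell}+\tau I)^{-1}V_\ell ,
\]
and set $V_\ell=B_\ell=0$ for $\ell\ge\zeta$. Then $\|V_\ell\|_F+\|B_\ell\|_F\le C\eps^3$. Let $s_\ell$ be the number
\[
\eta\sqrt{\Delta/K}\;\big\langle B_\ell,\,X_{W_\ell}(x_\ell)-\E X_{W_\ell}\big\rangle
\]
clipped to $[-1,1]$. By Lemma~\ref{lem:gauss}, its conditional $L^p$ norms are $O(d^{-1/2})$, and the clipping is active with conditional probability at most $e^{-c\sqrt d}$.

Let $\widehat W_\ell$ follow \eqref{eq:sgd} with the true teacher, started from $W_0O_0$ and driven by
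\begin{equation}\label{eq:hat}
\hat x_\ell=O_\ell^Tx_\ell,\qquad \hat\xi_\ell=\xi_\ell+s_\ell,\qquad \hat Z_\ell=(Z_\ell+\sqrt{\tau hd}\,B_\ell)\,O_\ell .
\end{equation}
Put $W'_\ell=\widehat W_\ell O_\ell^T$, so that $W_0'=W_0$.

\begin{lem}\label{lem:stable}
We have $\max_{\ell\le\zeta}\|W_\ell-W'_\ell\|=\oexp$.
\end{lem}

\begin{proof}
Put $D_\ell=\max_{j\le\ell}\|W_j-W_j'\|$. We stop at $\zeta$, or earlier if $D_\ell>1$. The update \eqref{eq:sgd} is equivariant under rotations of $\R^d$. Therefore
\[
W'_{\ell+1}=(W'_\ell+I'_\ell)(I+h\Omega),
\]
where $I'_\ell$ is the increment \eqref{eq:sgd} at $W'_\ell$ with teacher $U_\ell$, input $x_\ell$, and noises $\xi_\ell+s_\ell$ and $Z_\ell+\sqrt{\tau hd}\,B_\ell$. Let $r'_\ell$ be the corresponding residual. Since $\|I'_\ell\|=\oexp$, the terms $hI'_\ell\Omega$ add up to $\oexp$.

\emph{The drift.} The shift of $Z_\ell$ adds $h\tau PB_\ell$ to $\E_\ell PI'_\ell$. The shift of $\xi_\ell$ adds
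\[
\delta\sqrt{\Delta/K}\,P\,\E_\ell[s_\ell X_{W'_\ell}]=h\eta\Delta\,P\cK_{W_\ell}B_\ell+O(hD_\ell)+o(h)
\]
in operator norm. Here we used Lemma~\ref{lem:gauss} and Cauchy--Schwarz to replace $X_{W'_\ell}$ by $X_{W_\ell}$. The two main terms add up to $hPV_\ell$. By the definition of $V_\ell$ and Lemma~\ref{lem:drift},
\[
\E_\ell PI'_\ell+hPW'_\ell\Omega=-hP\big(\cD_U(W_\ell)+\Psi(W_\ell)\big)+O(hD_\ell)+o(h).
\]
The main term on the right is the drift of $PW_\ell$.

\emph{The martingale.} The matrices $Z_\ell$ cancel in $W-W'$. What remains is a multiple of the martingale of Lemma~\ref{lem:mart} for $\Xi_\ell=P(r_\ell X_{W_\ell}-r'_\ell X_{W'_\ell})$. The two teachers have the same linear part, and $\|U-U_\ell\|_F\le3$. Lemma~\ref{lem:gauss}, applied to the students and to the teachers, gives $\|r_\ell-r'_\ell\|_{L^6}\le C(D_\ell+d^{-1/2})$. Hence $a_\ell\le C(D_\ell^2+d^{-1})$. Combining this with the drift,
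\begin{equation}\label{eq:gronwall}
\|P(W_\ell-W'_\ell)\|^2\le C(1+T)\,h\sum_{j<\ell}D_j^2+\oexp .
\end{equation}

\emph{The fast variable.} Let $\lambda\ne0$. The difference $e_\ell-e'_\ell=\lambda(W_\ell-W'_\ell)^Tb$ starts at zero and satisfies \eqref{eq:fast}. Its noise term is $\nu_\ell-\nu'_\ell$, and it is exponentially likely that its last term is $O(h)$. The matrix $I-P$ has rank one, so $\|W_\ell-W'_\ell\|_F\le\sqrt d\,\|P(W_\ell-W'_\ell)\|+1$. By Lemma~\ref{lem:gauss},
\[
\E_\ell(\nu_\ell-\nu'_\ell)^2\le C\|P(W_\ell-W'_\ell)\|^2+C/d .
\]
Lemma~\ref{lem:fast} now gives $|e_\ell-e'_\ell|^2\le C\max_{j<\ell}\|P(W_j-W'_j)\|^2+\oexp$.

So \eqref{eq:gronwall} also holds with $D_\ell^2$ on the left. Since $T$ is fixed, Gronwall's inequality gives $D_\ell=\oexp$. In particular it is exponentially likely that we did not stop before $\zeta$.
\end{proof}

\subsection{The change of measure}
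\begin{proof}[Proof of Proposition~\ref{prop:window}]
The squared length of the shift of $(\xi_\ell,Z_\ell)$ in \eqref{eq:hat} is $\kappa_\ell=s_\ell^2+\tau hd\|B_\ell\|_F^2$. Since $hd=\eta/K$,
\[
\E_\ell\kappa_\ell\le hd\,\langle B_\ell,V_\ell\rangle\le Chd\,\eps^6,\qquad\text{so}\qquad \sum_{\ell<n}\E_\ell\kappa_\ell\le C\eps^3d .
\]
As $|s_\ell|\le1$, we have $\E_\ell e^{\kappa_\ell}\le e^{2\E_\ell\kappa_\ell}$. By Markov's inequality, it is exponentially likely that $\sum_{\ell<n}\kappa_\ell\le\Gamma:=C_2\eps^3d$. We switch off the shifts from the first step at which this budget would be exceeded. That decision depends only on the past and on $x_\ell$, and it is exponentially likely to leave $\widehat W$ unchanged.

Consider the event $\mathcal F=\{\|\widehat W_n\|\le R+1,\ \|\widehat W_nv\|_6\ge\eps/2\}$. Since $\widehat W_nv=W'_n\tilde u$, Lemma~\ref{lem:stable} gives
\[
\bP(\mathcal E)\le\bP(\mathcal F)+e^{-c(\eps)d}.
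\]
Define a probability measure $\bQ$ by the density
\[
\mathcal L=\exp\Big(-\sum_{\ell<n}\big(s_\ell\xi_\ell+\sqrt{\tau hd}\,\langle B_\ell,Z_\ell\rangle+\tfrac12\kappa_\ell\big)\Big).
\]
The shifts at step $\ell$ are determined by the past and by $x_\ell$. So under $\bQ$, the variables in \eqref{eq:hat} are independent standard Gaussians. They are independent of $(W_0,v)$, whose law is unchanged. Moreover $\widehat W_0$ is independent of $v$. In case (i) it is deterministic, and in case (ii) this follows from admissibility.

Thus $\widehat W_n$ is independent of $v$ under $\bQ$, and \eqref{eq:sphere} gives $\bQ(\mathcal F)\le e^{-c_1\eps^2d}$. The budget gives $\E\mathcal L^{-1}\le e^\Gamma$. By Cauchy--Schwarz,
\[
\bP(\mathcal F)\le\big(\bQ(\mathcal F)\,\E\mathcal L^{-1}\big)^{1/2}\le\exp\big(\tfrac12(C_2\eps^3-c_1\eps^2)\,d\big).
\]
Neither $C_2$ nor $c_1$ depends on $\eps$. So the right side is exponentially small once $\eps<c_1/C_2$.
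\end{proof}

\section{Regularity for exponentially long times}\label{sec:reg}

Throughout this section $Y_\ell=PW_\ell$. Within a window we put $\bar Y_\ell=Y_\ell-N_\ell$, where $N_\ell$ is the martingale in \eqref{eq:slow}, restarted at the beginning of the window.

\subsection{Confinement by the penalty}

\begin{prop}\label{prop:confine}
Let $\beta'>0$ and let $W_0$ be admissible. There are $C,c>0$ such that it is exponentially likely that $\|W_\ell\|\le C$ for all $\ell\le e^{cd}$.
\end{prop}

\begin{proof}
Let $R$ be large. Constants in this proof do not depend on $R$. Start a window with $\|Y_0\|\le R/2$ and $|e_0|\le C_3R/2$, and stop if $\|Y_\ell\|>R$ or $|e_\ell|>C_3R$. Until then $\|W_\ell\|\le CR$. We show that it is exponentially likely that we do not stop, and that the starting bounds hold again at the end of the window. A union bound over windows then finishes the proof.

Lemma~\ref{lem:gauss} with $W'=PW$ gives $\|f_W^\ev\|_{L^2}\le\|\phi\|_\infty\|PW\|+o(1)$. So $\E_\ell\nu_\ell^2\le CR^2$, with $C$ independent of $C_3$. For $C_3$ large, Lemma~\ref{lem:fast} gives both claims about $e_\ell$.

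Take the window length to be $t_1R^{-4}$, with $t_1$ so small that \eqref{eq:noise} gives $\|N_\ell\|\le1$. Suppose that $\|\bar Y_{\ell+1}\|\ge R/4$, and let $u,u'$ be top left and right singular vectors of $\bar Y_{\ell+1}$. Put $S=W_\ell^TW_\ell\succeq Y_\ell^TY_\ell$. Since $\|Y_\ell-\bar Y_{\ell+1}\|\le2$,
\[
u^TY_\ell S^2u'\ge\tfrac R4\,(u'^TSu')^2-2\|S\|^2\ge cR^5-CR^4 .
\]
By Lemma~\ref{lem:drift}, the other drift terms are $O(R^3)$. So for large $R$,
\[
\|\bar Y_{\ell+1}\|\le\max\big(R/4,\ \|\bar Y_\ell\|-c\beta'hR^5\big).
\]
Therefore $\|Y_\ell\|\le R/2+1$ throughout the window. At its end, $\|Y_\ell\|\le\max(R/4,R/2-c\beta't_1R)+1$, which is at most $R/2$.
\end{proof}

\subsection{The two states of plain SGD}

\begin{prop}\label{prop:plain}
In the setting of Theorem~\ref{thm:plain}, let $\eta$ be small. There are $R,T_1,c>0$ depending on $\eta$, and $C$ independent of $\eta$, such that the following are exponentially likely.
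\begin{enumerate}
\item In the first run, let $\ell_*$ be the first time with $\mu(W_\ell)>\sqrt\eta$. For all $\ell\le\min(\ell_*,e^{cd})$, the matrix $W_\ell$ is $R$-regular. If also $\ell\ge T_1d^2$, then each of its rows has $|w_i|^2=q_0+O(\sqrt\eta)$, with implied constant $C$.
\item In the second run, $\|W_\ell-U\|\le C\sqrt\eta$ for all $\ell\le e^{cd}$.
\end{enumerate}
\end{prop}

\begin{proof}
Constants in this proof do not depend on $\eta$. By rotating the inputs we may assume that $U=I$. If $\lambda\ne0$, then $W=Y+bb^T+be^T/\lambda$. If $\lambda=0$, the same formulas apply with $b$ and $e$ replaced by zero.

Both runs have $e_0=0$. So while $\|W_\ell\|\le C$, Lemma~\ref{lem:fast} applied window by window gives $|e_\ell|\le C\sqrt\eta$. By \eqref{eq:noise} and Lemma~\ref{lem:drift}, on a window of fixed length we have $\|Y_\ell-\bar Y_\ell\|=O(\sqrt\eta)$, and $\bar Y_\ell$ follows the Euler scheme with step $h$ for
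\begin{equation}\label{eq:ode}
\dot Y=-P\cD_I(Y+bb^T)+O(\sqrt\eta).
\end{equation}
Here and below, errors are in operator norm. We absorb terms that are $o(1)$ as $d\to\infty$ into $O(\sqrt\eta)$. Let $\Pi F=P(\diag F)P$. This map does not increase the operator norm, and $\Pi^2=\Pi+o(1)$.

\emph{Linearization in the first run.} Let $q=q(t)$ solve $\dot q=-2q\cV'(q)$. Put
\[
F=YY^T-qP,\qquad z=Yb,\qquad \omega=\|F\|+|z|,
\]
and write $\approx$ for equality up to $O(\omega^2+\sqrt\eta)$. The Gram matrix of $W=Y+bb^T$ is
\[
Q=qI+F+zb^T+bz^T+(1-q)bb^T .
\]
So $Q_{ii}=q+F_{ii}+o(1)$, and the rows of $Q-\diag Q$ have length $O(\omega)+o(1)$. Before $\ell_*$ we also have $\mu(W)=O(\sqrt\eta)$.

Insert \eqref{eq:price} into \eqref{eq:drift}, and bound the remainders by their row and column sums. The interaction of a neuron with itself contributes $\E\phi^2+\Cov(\phi',g)=\frac{d}{dq}\Var g(\sqrt qG)$. The teacher contributes $-\chi(1)\frac d{dq}(q\chi(q))$. These add up to $\cV'$, because $\Cov(g(\sqrt qG),G^2)=q\chi(q)$. With $D=\diag(\chi(Q_{ii}))$, we obtain $\cD_I(W)\approx\cA W$, where
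\[
\cA=D(Q-\diag Q)D+\diag(\cV'(Q_{ii})).
\]
Since $|PDb|=O(\|F\|)+o(1)$, this gives
\[
P\cA P\approx\cV'P+\chi^2(F-\Pi F)+\cV''\,\Pi F,\qquad P\cA b\approx\chi^2z+O(\|F\|),
\]
with $\chi,\cV',\cV''$ evaluated at $q$. Substituting into \eqref{eq:ode},
\begin{equation}\label{eq:lin1}
\dot F\approx-2\cV'F-2q\big(\chi^2(F-\Pi F)+\cV''\,\Pi F\big),\qquad \dot z\approx-(\cV'+\chi^2)z+O(\|F\|).
\end{equation}
At $q=q_0$, this system is triangular in $(\Pi F,\,F-\Pi F,\,z)$. Its decay rates are $2q_0\cV''$, $2q_0\chi^2$ and $\chi^2$, which are positive by (H).

\emph{Linearization in the second run.} Let $W=I+E$. Apply \eqref{eq:price} to the pairs of neurons with different indices, and Taylor's formula in $(|w_i|^2,W_{ii})$ to the pairs with equal indices. With $a=\E\phi(G)^2$ and $\chi=\chi(1)$, this gives
\[
\cD_I(I+E)=aE+\chi^2E^T+a'\diag E+O(\|E\|^2)
\]
for a constant $a'$. Taking $E$ to be a multiple of $I$ in the definition of $\cD_I$ shows that $a+\chi^2+a'=\Var(G\phi(G))>0$. Also $a>\chi^2$, because $\chi=\E[G\phi(G)]$ and $\phi$ is not linear.

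In \eqref{eq:ode} we have $E=Y-P=F+zb^T$, where now $F=EP$ and $z=Eb$. With $\omega=\|F\|+|z|$ as before,
\begin{equation}\label{eq:lin2}
\dot F\approx-(aF+\chi^2F^T+a'\,\Pi F),\qquad \dot z\approx-az+O(\|F\|).
\end{equation}
This system is triangular in $\Pi F$, the symmetric and antisymmetric parts of $F-\Pi F$, and $z$. Its decay rates are $a+\chi^2+a'$, $a+\chi^2$, $a-\chi^2$ and $a$. All of them are positive.

\emph{Iteration.} Consider \eqref{eq:lin1} at $q=q_0$, or \eqref{eq:lin2}. By variation of constants, there are a window length and a constant $\omega_0>0$ with the following property. If a window starts with $\omega=\omega_{\rm in}\le\omega_0$ and $\eta$ is small, it is exponentially likely that
\[
\omega\le C(\omega_{\rm in}+\sqrt\eta)\ \text{ throughout},\qquad \omega\le\tfrac12\omega_{\rm in}+C\sqrt\eta\ \text{ at the end}.
\]
These bounds also maintain $\|W_\ell\|\le C$. The second run starts with $\omega=0$, so a union bound over windows proves (2).

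The first run starts with $\omega=0$ and $q=1$. Choose a time $T_0$ with $|q(T_0)-q_0|\le\omega_0/2$. Gronwall's inequality in \eqref{eq:lin1} gives $\omega\le C_{T_0}\sqrt\eta$ up to time $T_0$. At that time we replace $q(t)$ by $q_0$ and iterate the window estimate. Then $\omega\le C\omega_0$ at all later times, and $\omega\le C\sqrt\eta$ after $O(\log(1/\eta))$ windows. If $\omega_0$ was chosen small enough, Lemma~\ref{lem:nondeg} applies at every step. Since $\eta\Delta>0$, this proves (1).
\end{proof}

\begin{lem}\label{lem:softplus}
Condition {\rm(H)} holds for the softplus activation, for which $g(z)=\log(2\cosh(z/2))$.
\end{lem}

\begin{proof}
Here $g''>0$, $g''(0)=1/4$ and $|g^{(4)}|\le1/8$. So $\chi>0$ and $\chi(1)\ge3/16$. The Hermite expansion gives $\cV(1)=\Rq\le\E g^{(4)}(G)^2/24\le1/1536$. Since $\cV(0)=\chi(1)^2/2>\cV(1)$ and $\cV(q)\to\infty$ as $q\to\infty$, the flow converges to a critical point $q_0>0$ with $\cV(q_0)\le\cV(1)$.

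Let $z=\sqrt{q_0}\,G$, $\rho=g(z)-\chi(1)G^2/2$ and $\psi(z)=z\phi(z)$. Applying $2q\,\partial_q$ twice to $\cV$ gives
\[
2q_0^2\,\cV''(q_0)=\Var\psi+\Cov(\rho,z\psi').
\]
From the expansion $\psi(z)=\sum_{m\ge1}2z^2/(z^2+(2m-1)^2\pi^2)$, one checks term by term that $|(z\psi')'|\le2\psi'$ on $[0,\infty)$. Also $0\le g'\le\psi'$ there. All these functions are even. So their standard deviations satisfy $\sd(z\psi')\le2\sd\psi$ and $\sd\psi\ge\sd g\ge\chi(1)/\sqrt2-\sd\rho$. Therefore
\[
2q_0^2\,\cV''(q_0)\ge\sd\psi\,\big(\chi(1)/\sqrt2-3\sd\rho\big)>0,
\]
since $\chi(1)/\sqrt2>0.13$ and $\sd\rho<0.03$.
\end{proof}

\section{Concentration of Hessian and G-matrices}\label{sec:hess}

Let $\mathsf P$ be the orthogonal projection of $\R^{K\times d}$ on $\{by^T:y\in\R^d\}$. Put
\[
\bar J=\E J=K^{-1/2}A\diag(\chi(|w_i|^2))\,W,\qquad H_0=\lambda^2\mathsf P+\bar J^{\otimes2}.
\]

\begin{prop}\label{prop:hess}
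For each deterministic $W$ with $\|W\|\le R$, in operator norm,
\[
\widehat H(W)=H_0+\oexp,\qquad \widehat G(W)=(\E r^2)\,H_0+2\lambda^2(be^T)^{\otimes2}+\oexp .
\]
\end{prop}

\begin{proof}
Write $\widehat\E$ for the average over the test samples, and put $\tilde x=(x,1)$. For any weight $\varpi$ with $|\varpi|\le1+r^2$,
\begin{equation}\label{eq:weighted}
\|(\widehat\E-\E)[\varpi\,\tilde x\tilde x^T]\|=\oexp .
\end{equation}
Indeed, we may discard the event $|r|>\sqrt d$. Then $\rho=\varpi/\sqrt d$ is sub-Gaussian, and Lemma~\ref{lem:mart} applies with $a_j=O(1/d)$.

Write $J=\lambda bx^T+\bar J+J'$, where $J'=K^{-1/2}(X_W-\E X_W)$. We use the matrix Chernoff bound \cite{Tropp}. It states that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $a$, whose mean has norm at most $m$, has norm above $s\ge m$ with probability at most $p(\mathrm e\,m/s)^{s/a}$. For $\widehat\E J'^{\otimes2}$, Lemma~\ref{lem:gauss} gives $m=O(1/d)$. After discarding the event $|x|^2>2d$, we have $a=O(d/\widetilde M)=O(1/d)$. Hence $\|\widehat\E J'^{\otimes2}\|=\oexp$.

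We also have $\langle B,J'\rangle^2\le C(|Bx|^2+\|B\|_F^2)$. So for every constant $S$,
\[
\|\widehat\E[r^2J'^{\otimes2}]\|\le S\,\|\widehat\E J'^{\otimes2}\|+C\,\|\widehat\E[r^2\mathbf 1_{r^2>S}\,\tilde x\tilde x^T]\| .
\]
By \eqref{eq:weighted}, the last term is arbitrarily small when $S$ is large. So the left side is $\oexp$. By Cauchy--Schwarz, we may now drop $J'$ from both $\widehat\E J^{\otimes2}$ and $\widehat\E[r^2J^{\otimes2}]$. By \eqref{eq:weighted}, we may then replace $\widehat\E$ by $\E$.

For the first matrix this gives $H_0$. For the second, note that $\|\nabla^2r^\ev\|=O(d^{-1/2})$ and that $\nabla r^\ev$ is odd. Integration by parts and the Poincar\'e inequality give
\[
\E[r^2xx^T]=(\E r^2)I+2ee^T+O(d^{-1/2}),\qquad |\E[r^2x]|=O(d^{-1/2}).
\]
This proves the formula for $\widehat G$. Finally, $\widehat H-\widehat\E J^{\otimes2}$ is block diagonal with blocks $b_i\widehat\E[r\phi'(w_i\cdot x)xx^T]$. Its norm is at most $CK^{-1/2}\|\widehat\E[|r|xx^T]\|=\oexp$.
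\end{proof}

\section{Proofs of main theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat small $\eps$. Let $\ell_\eps$ be the first time with $\mu(W_\ell)>\eps$. For $\ell\le n_\eps$, case (ii) of Proposition~\ref{prop:window} gives $\bP(\ell_\eps=\ell<\ell_R)\le e^{-c(\eps)d}$. For $\ell>n_\eps$, the same bound follows from the Markov property at time $\ell-n_\eps$ and case (i). Summing over $\ell\le e^{cd}$ with $c=c(\eps)/3$ proves the bound on $\mu$. Lemma~\ref{lem:risk} then gives the bound on the risk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
For $R\ge1/\tau$, being $R$-regular only means that $\|W\|\le R$. By Proposition~\ref{prop:confine}, for large $R$ it is exponentially likely that $\ell_R>e^{cd}$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The initialization in (1) is admissible, and we may assume that $\eps\le\sqrt\eta$. Take $R$ from Proposition~\ref{prop:plain}. We work on the events of that proposition and of Theorem~\ref{thm:main}, and take $c$ smaller than both of their rates. If $\ell_*\le e^{cd}$, the proposition gives $\ell_*<\ell_R$. The theorem then gives $\mu(W_{\ell_*})\le\eps$, which contradicts the definition of $\ell_*$. So both $\ell_*$ and $\ell_R$ exceed $e^{cd}$, and (1) follows.

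Part (2) follows from Proposition~\ref{prop:plain}(2). Indeed, Lemma~\ref{lem:gauss} gives $\cR(W)=|e|^2+\E(r^\ev)^2\le C\|W-U\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The test data are independent of the trajectory. So for any fixed tolerance, Proposition~\ref{prop:hess} holds simultaneously at all $W_\ell$ with $\ell\le e^{cd}$, provided $c$ is small.

Let $\bar q=q_0$ in the first run and $\bar q=1$ in the second. For $\ell\ge T_1d^2$, Proposition~\ref{prop:plain} gives
\[
\|\bar J-\chi(\bar q)K^{-1/2}W_\ell\|_F\le C\sqrt\eta .
\]
Hence $\|\bar J\|_F$ is bounded below, and $W_\ell$ lives in $\Span(\bar J)$ up to error $C\eta$. Also $\|\mathsf P\bar J\|_F=O(d^{-1/2})$. So $H_0$ has rank $N$, and its non-zero eigenvalues are bounded below. The main term of $\widehat G$ has the same range as $H_0$ and dominates $\Delta H_0$. Weyl's inequality gives (1). By the Davis--Kahan theorem, $E_N(M)$ is as close as we like to the range of $H_0$, which gives (2).

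For (3), we have $\E\nabla L=\lambda be^T+K^{-1}\cD_U(W)$. The first term lies in the range of $H_0$, and the second has Frobenius norm $O(d^{-1/2})$. Since $\E_j\nu_j^2\ge\Delta-o(1)$, Lemma~\ref{lem:fast} applied to the preceding $T_1d^2$ steps gives $|e_\ell|^2\ge\gamma\Delta/4$. So the first term dominates.
\end{proof}

\end{document}
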